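# THE COMPUTATIONAL PRICE OF A DISTRIBUTION PROXY IN THE ROBUST CHANCE-CONSTRAINED KNAPSACK PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu, Zhang, Xu, and Long protect a chance-constrained knapsack problem with independent volumes by dominating each unknown density with a proxy. They take the proxy to be constant for ease of computation and then solve a conservative surrogate. We ask how hard the robust problem itself is, and whether another shape of proxy would make it easier. We seek solutions that keep the capacity unchanged, lose at most a fraction $\epsilon$ of the profit, and exceed the risk tolerance by at most $\epsilon$. For every symmetric, light-tailed shape satisfying mild regularity conditions, we find one in time $(1/\epsilon)^{O(\log(1/\epsilon))}$ times a polynomial in the input length. Under the exponential time hypothesis (ETH), the exponent $\log(1/\epsilon)$ is optimal up to a constant factor for the constant proxy, at every fixed rational risk tolerance in $(0,1/2)$. Under ETH, and with the risk tolerance as part of the input, the normal shape is the only one in this class that admits a fully polynomial scheme. The hard instances for this last result have risk tolerance slightly above $1/2$.

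**Key words.** robust optimization, knapsack problem, chance constraint, approximation scheme, exponential time hypothesis

**MSC codes.** 90C15, 90C27, 68Q17

## 1. Introduction.

When item volumes are uncertain, it is common to bound the probability that the selected items overflow the knapsack. This gives the chance-constrained knapsack problem

$$\text{(CCKP)}\quad \max_{x\in\{0,1\}^n}\left\{\sum_{i=1}^n c_ix_i:\ \mathrm{Prob}\left(\sum_{i=1}^n\tilde a_ix_i>b\right)\le\alpha\right\},\tag{1.1}$$

with profits $c_i$, independent volumes $\tilde a_i$, capacity $b$, and risk tolerance $\alpha$.

Xu, Zhang, Xu, and Long [17] study a distributionally robust version (DR-CCKP), in which the tail of each volume is only known to lie below the tail of a proxy function. Their dominance theorem allows any proxy. To ease computation they choose a constant, the maximum average tail probability distribution (MATPD). They bound the violation probability by a function of three additive statistics of the selection, and solve the resulting surrogate by dynamic programming. They suggest other shapes of proxy for future work.

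This raises a question about the model: *what does it cost to solve the DR-CCKP itself to a given accuracy, and which shapes of proxy make it tractable?*

Existing approximation schemes leave this open. For normal volumes, there is a polynomial-time approximation scheme [8], and a fully polynomial one with a relaxed chance constraint [14]. Schemes for arbitrary distributions enlarge the capacity [1, 10] or lose a constant factor in the violation probability [5]. The closest work is by De [4], who uses the same notion of approximation as this article. His scheme for nonnegative volumes of bounded kurtosis covers the worst-case distributions of the MATPD model and takes time $n^{\tilde O(1/\epsilon^2)}$. He also gives a scheme for Bernoulli volumes that is quasi-polynomial in $1/\epsilon$, and notes that he knows no hardness result beyond those inherited from the deterministic knapsack problem.

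We make three contributions. They concern *regular* proxies, which are symmetric and light-tailed (Definition 2.1).

1. For every regular proxy, we give a scheme with running time $(1/\epsilon)^{O(\log(1/\epsilon))}$ times a fixed polynomial in the input length.
2. For the constant proxy and every fixed rational $\alpha\in(0,1/2)$, we prove that this exponent is optimal up to a constant factor under ETH. In particular, ETH excludes both a fully polynomial scheme and a pseudopolynomial exact algorithm for the MATPD model.
3. Under ETH, a regular proxy admits a fully polynomial scheme for all $\alpha\in(0,1)$ if and only if it is normal. This reduction uses $\alpha$ slightly above $1/2$.

The algorithm builds on moment matching [3], its use in dynamic programming [4], and the expansion of a logarithmic Fourier transform after a few factors are set aside [6]. The lower bounds are the main novelty. They pass through a list version of the moments subset sum problem, whose NP-hardness is studied in [7, 16]. To obtain the exact exponent, we must encode a graph on $N$ vertices by numbers with only $O(\sqrt N)$ bits. We do so by routing the graph through pairs of integers that differ by a prime.

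**Organization.** Section 2 sets up the model, and section 3 gives the approximation scheme. Section 4 proves its optimality for the constant proxy. Section 5 extends the reduction to other proxies, and section 6 concludes.

**Notation.** A tilde marks a random variable, and $t_+:=\max\{t,0\}$. The encoding length of an instance is $L$. Constants written $C$ or hidden in $O(\cdot)$ may depend on the proxy, and on $\alpha$ when it is fixed.

## 2. Distributionally robust CCKP under a proxy.

**Definition 2.1** (regular proxy). *A regular proxy is a random variable $\tilde\zeta$ such that*

- *it has an even density of bounded variation;*
- *$\mathbb E e^{t|\tilde\zeta|}<\infty$ for some $t>0$;*
- *its characteristic function $\phi$ can be evaluated within $\delta$ at a rational point, in time polynomial in $1/\delta$ and the length of that point.*

The standard uniform, triangular, normal, logistic, and Laplace distributions are regular. The *constant proxy* is uniform on $[-1,1]$.

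Fix a regular proxy. An instance consists of rational profits $c_i>0$, locations $a_i\ge0$, scales $w_i>0$, a capacity $b\ge0$, and $\alpha\in(0,1)$. The ambiguity set of item $i$ contains the distributions that are stochastically dominated by $a_i+w_i\tilde\zeta$. By coupling each volume to its proxy through quantile functions, the worst-case violation probability equals

$$V(x):=\mathrm{Prob}\left(\sum_{i=1}^n(a_i+w_i\tilde\zeta_i)x_i>b\right),$$

where the $\tilde\zeta_i$ are independent copies of $\tilde\zeta$. The problem is therefore

$$\text{(DR-CCKP)}\quad Z^*:=\max_{x\in\{0,1\}^n}\{c^\top x: V(x)\le\alpha\}.\tag{2.1}$$

For $\epsilon\in(0,1/2]$, an *$\epsilon$-solution* is a selection $x$ with $c^\top x\ge(1-\epsilon)Z^*$ and $V(x)\le\alpha+\epsilon$. A scheme is *fully polynomial* if it finds one in time polynomial in $L$ and $1/\epsilon$.

*Remark* 2.2. In [17], $\tilde a_i=\bar a_i+\hat a\tilde z_i$. The distribution function of $\tilde z_i$ satisfies $F_i(y)\ge1-(1-y)/\mu_i$ on $[-1,1]$, where $1/\mu_i\ge1/2$ is the MATPD. The stochastically largest such distribution is uniform on $[1-\mu_i,1]$. Hence that model is (2.1) for the constant proxy, with $w_i=\hat a\mu_i/2$ and $a_i=\bar a_i+\hat a-w_i$. Conversely, any $a_i$ and $w_i$ arise in this way with $\hat a=\max_iw_i$.

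The surrogate bound of [17, Theorem 3.1] generally exceeds $V$. For ten selected items with $\hat a=\mu_i=1$ and $b-\sum_i\bar a_i=6.5$, it is about $0.076$, whereas $V$ is about $0.050$.

Multiplying $\tilde\zeta$ by a positive rational constant only changes the unit of the scales. We use this freedom to normalize the proxy.

**Lemma 2.3.** *After such a rescaling, the following properties hold.*

(i) *For $\xi^2\le2$, we have $\phi(\xi)=e^{-\psi(\xi^2)}$, where*

$$\psi(s)=\sum_{j\ge1}\kappa_js^j,\qquad 0<\kappa_1=\tfrac12\mathrm{Var}(\tilde\zeta)\le1,\qquad|\kappa_j|\le8^{1-j}\kappa_1.$$

*On $[0,2]$, we have $\kappa_1s/2\le\psi(s)\le2s$, $|\psi'|\le2$, and $|\psi''|\le1$.*

(ii) *There is $\gamma>0$ such that $|\phi(\xi)|\le(1+\gamma\xi^2)^{-1/2}$ for all real $\xi$.*

(iii) *If $\tilde\zeta$ is not normal, infinitely many $\kappa_j$ are nonzero.*

(iv) *The constant proxy needs no rescaling, and it has $j\kappa_j\ge\pi^{-2j}$.*

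*Proof.* (i) The exponential moment makes $\phi$ analytic in a strip around the real axis, and $\phi$ is even. So $\psi$ is analytic near zero. Multiplying $\tilde\zeta$ by $t$ multiplies $\kappa_j$ by $t^{2j}$, which gives the coefficient bounds for small $t$. Summing the series gives the remaining bounds.

(ii) We have $\phi(\xi)=1-\kappa_1\xi^2+O(\xi^4)$ near zero. The existence of a density gives $|\phi(\xi)|<1$ for $\xi\ne0$, and bounded variation gives $|\phi(\xi)|\le C/|\xi|$. Compactness of the intermediate range yields $\gamma$.

(iii) Otherwise $\phi$ is, by analyticity, the exponential of a polynomial on the whole line. Marcinkiewicz's theorem [11] states that this polynomial has degree at most two.

(iv) The product formula for $\sin\xi/\xi$ gives $j\kappa_j=\sum_{l\ge1}(\pi l)^{-2j}$. ∎

We repeatedly use the inversion formula for a nonempty sum $\tilde S$ of independent scaled proxies with characteristic function $\phi_S$:

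$$\mathrm{Prob}(\tilde S>t)=\frac12-\frac1\pi\int_0^\infty\phi_S(\xi)\frac{\sin t\xi}{\xi}\,d\xi.\tag{2.2}$$

## 3. Solution method for the DR-CCKP.

Like the method of [17], our dynamic program records additive statistics of the selection. It needs $O(\log(1/\epsilon))$ of them, together with as many of the largest scales.

**Theorem 3.1.** *For every regular proxy, an $\epsilon$-solution can be found deterministically in time $L^{O(1)}(1/\epsilon)^{O(\log(1/\epsilon))}$. For a normal proxy, the time is $(L/\epsilon)^{O(1)}$.*

*Proof.* First, we define the statistics. Let $k:=\lceil C_1\log_2(1/\epsilon)\rceil$ for a large constant $C_1$, and let $\delta:=2^{-k}$. Sort the items so that $w_1\ge\dots\ge w_n$. Let $x^*$ be optimal. The empty selection is feasible, so we may assume $x^*\neq0$. By enumeration, we guess

- a number $\tau\in\{2^jw_i^2:1\le i\le n,\ 0\le j\le\lceil\log_2n\rceil\}$ such that $v_i:=w_i^2/\tau$ satisfies $\sum_iv_ix_i^*\in[1/2,1]$;
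- the index $h$ of the $k$th item of $x^*$, with $h=n$ if there is none;
- the largest profit $\bar c$ in $x^*$, after which more profitable items are forbidden.

The selected items with $i\le h$ form the *head* of a selection, and the others form its *tail*. A selection is *admissible* if its head has at most $k$ items, and exactly $k$ when its tail is nonempty. Put

$$u:=\max\{v_h,\delta\},\qquad t_{ij}:=v_i(v_i/u)^{j-1}\quad(i>h,\ j\ge1).$$

Round each $t_{i1}$ down to a multiple of $\delta/n$, and each $t_{ij}$ with $2\le j\le k$ down to a multiple of $\delta^3$. The *signature* of a selection has two parts. The first is the list of its head values $v_i$, rounded down to multiples of $\delta$. The second gives, for each $j\le k$, the sum of the rounded $t_{ij}$ over its tail.

Second, we run a dynamic program over the items in order. A state consists of a signature and the sum of the rounded profits $\lfloor nc_i/(\epsilon\bar c)\rfloor$, as in [9]. For each state, we keep an admissible selection that minimizes $a^\top x$. We discard signatures having an entry above one, which does not affect $x^*$. The number of remaining signatures is at most

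$$(1/\delta+2)^k(n/\delta+1)(\delta^{-3}+1)^{k-1}=n\,2^{O(k^2)}.$$

Third, we estimate $V$ within $\epsilon/4$ for every stored selection. This takes time $(L/\epsilon)^{O(1)}$ each. Indeed, normalize the largest selected scale to one. If $|b-a^\top x|\ge\sqrt{8n/\epsilon}$, Chebyshev's inequality gives the estimate. Otherwise, Lemma 2.3(ii) lets us truncate (2.2) at $O(1/\epsilon)$ and use a Riemann sum. We return the most profitable selection whose estimate is at most $\alpha+\epsilon/2$. It satisfies $V\le\alpha+\epsilon$.

Let $x'$ be the selection stored in the state of $x^*$. Then $c^\top x'\ge Z^*-\epsilon\bar c\ge(1-\epsilon)Z^*$ and $a^\top x'\le a^\top x^*$. Lemma 3.2 below gives $V(x')\le\alpha+\epsilon/4$. So $x'$ passes the test, and the output is an $\epsilon$-solution.

For a normal proxy, place all items in the tail, drop admissibility, and record only the sum for $j=1$. There are then at most $n/\delta+1$ signatures. The characteristic function of $\sum_i\sqrt{v_i}x_i\tilde\zeta_i$ is $\exp(-\kappa_1\xi^2\sum_iv_ix_i)$. Hence (3.1) below holds directly, and the rest of the argument is unchanged. ∎

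When $\epsilon<\alpha$, one can run the scheme at tolerance $\alpha-\epsilon$. The output then satisfies the original chance constraint and is nearly as profitable as the best selection at that smaller tolerance.

**Lemma 3.2.** *Let $x$ and $x'$ be admissible selections with the same signature, and let $\sum_iv_ix_i\in[1/2,1]$. Then the distribution functions of $\sum_i\sqrt{v_i}x_i\tilde\zeta_i$ and $\sum_i\sqrt{v_i}x_i'\tilde\zeta_i$ differ by at most $\epsilon/4$.*

*Proof.* The totals $\sum_iv_ix_i$ and $\sum_iv_ix'_i$ differ by at most $(k+1)\delta$, so both lie in $[1/4,2]$.

For each $j\le k$, rounding reduces the tail sum of the $t_{ij}$ by at most $4\delta$. This is clear for $j=1$. For $j\ge2$, an item with $v_i\le\delta^2$ has $t_{ij}\le\delta v_i$, and there are at most $2/\delta^2$ other selected items, each losing at most $\delta^3$. Thus the unrounded tail sums of $x$ and $x'$ differ by at most $4\delta$.

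Let $\phi_x,\phi_{x'}$ be the two characteristic functions, and put $T:=16/(\epsilon\sqrt\gamma)$. For large $C_1$, we have $\delta T^2\le1$. We claim that

$$|\phi_x(\xi)-\phi_{x'}(\xi)|\le\delta':=(k+7)\delta T^2+2(1+\gamma)^{-k/2}\qquad(0\le\xi\le T).\tag{3.1}$$

Since $|\phi'(\xi)|\le2|\xi|$, the map $v\mapsto\phi(\sqrt v\xi)$ is $\xi^2$-Lipschitz. So the products over the heads differ by at most $k\delta T^2$. This proves (3.1) if both tails are empty. Otherwise both heads have $k$ items, and there are two cases.

If $u\xi^2\le1$, the product over a tail equals

$$\exp\Big(-\xi^2\sum_{j\ge1}\kappa_j(u\xi^2)^{j-1}\sum_{i\in\text{tail}}t_{ij}\Big).$$

The two exponents are nonpositive. They differ by at most $T^2\big(4\delta\sum_{j\le k}8^{1-j}+2\sum_{j>k}8^{1-j}\big)\le7\delta T^2$.

If $u\xi^2>1$, then $u=v_h$, so every head item has $v_i\xi^2>1$. Both characteristic functions then have modulus at most $(1+\gamma)^{-k/2}$. This proves (3.1).

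Both functions lie in $[1-2\xi^2,1]$. On $[0,T]$, their difference is therefore at most $\min\{\delta',2\xi^2\}\le\sqrt{2\delta'}\,\xi$. Lemma 2.3(ii) also bounds each modulus by $(1+\gamma\xi^2/4)^{-1/2}$. By (2.2), the distribution functions differ by at most

$$\frac{T\sqrt{2\delta'}}{\pi}+\frac4{\pi\sqrt\gamma\,T},$$

which is at most $\epsilon/4$ for large $C_1$. ∎

## 4. A matching lower bound for the constant proxy.

ETH asserts that, for some $\theta>0$, 3-SAT with $n$ variables cannot be solved in time $2^{\theta n}$ times a polynomial. We use the following consequence [2, Lemma 1]: for some $\theta'>0$, 3-colorability of graphs with $N$ vertices and maximum degree four cannot be decided in time $2^{\theta'N}N^{O(1)}$. From now on, $G$ is such a graph and $N$ is large.

**Theorem 4.1.** *Assume ETH, and fix a rational $\alpha\in(0,1/2)$. For the constant proxy, no algorithm finds $\epsilon$-solutions in time $(L/\epsilon)^{o(\log(1/\epsilon))}$. This holds even when all intervals $[a_i-w_i,a_i+w_i]$ lie in $[0,\infty)$.*

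Section 4.1 turns colorings into moment equations. Section 4.2 detects all of these equations with one functional of a sum of proxies. Section 4.3 expresses that functional as a violation probability. We state the lemmas for general regular proxies, so that section 5 can reuse them.

### 4.1. From colorings to moment equations.

**Definition 4.2** (moment selection). *An instance of order $r\ge1$ and length $\ell\ge r$ consists of at most $\ell$ distinct positive integers $z$, called nodes, and a nonempty list $Y_z\subset\mathbb Z$ for each node. The largest node $K$ and the sum $\sum_z\max_{y\in Y_z}|y|$ are at most $2^\ell$. For a choice $y\in\prod_zY_z$, let*

$$M_j(y):=(j+1)\kappa_{j+1}\sum_zy_z(z/K)^j\qquad(j\ge0).$$

*In a yes-instance, some choice has $M_j(y)=0$ for all $j<2r$. In a no-instance, every choice has $|M_j(y)|\ge2^{-\ell}$ for some $j<r$.*

Let $J_r:=\{0\le j<r:\kappa_{j+1}\neq0\}$. We construct instances from the following objects.

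**Definition 4.3** (network). *A network of order $r$ for $G$ has distinct integer nodes larger than $2r$ and a multiset $\mathcal E$ of links. Each node $z$ holds a set $U_z$ of vertices of $G$. Each link $e=(z_e,z'_e)$ carries a set $U_e\subseteq U_{z_e}\cap U_{z'_e}$ and has a prime label $p_e$. We require the following.*

(N1) *For every vertex, the nodes holding it form a nonempty set that is connected by links carrying it. For every edge of $G$, some node holds both of its ends.*

(N2) *Each label $p_e$ divides $z_e-z_e'$, and $p_e\ge\max\{2r,3^{|U_e|}\}$.*

(N3) *For every label $p$, the vectors $(z_e^j)_{j\in J_r}$ of the links labeled $p$ are linearly independent modulo $p$.*

Let $P$ be the product of the distinct labels, let $K$ be the largest node, and put

$$\bar y:=2|\mathcal E|\,P\min\{4^K,K^{2r}\}.$$

Read a 3-coloring $\chi$ of $U_e$ as a ternary number $n_e(\chi)\in[0,p_e)$. The list $Y_z$ of a network node contains one entry for each proper 3-coloring $\chi$ of the subgraph induced by $U_z$, namely

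$$\sum_{e:\,z_e=z}\frac P{p_e}n_e(\chi)-\sum_{e:\,z'_e=z}\frac P{p_e}n_e(\chi).\tag{4.1}$$

If a list is empty, $G$ is not 3-colorable and we stop. We also add the *slack nodes* $1,\dots,2r$, whose lists contain all multiples of $P$ in $[-\bar y,\bar y]$. Altogether, $\sum_z\max_{y\in Y_z}|y|\le(2r+1)\bar y$.

**Lemma 4.4.** *If $G$ is 3-colorable, some choice has $\sum_zy_zz^j=0$ for all $0\le j<2r$. Conversely, if some choice has $\sum_zy_zz^j=0$ for all $j\in J_r$, then $G$ is 3-colorable.*

*Proof.* First, take a proper coloring $\chi$ of $G$ and use (4.1) at every network node. Let $f_1,\dots,f_{2r}$ be the Lagrange basis polynomials for the slack nodes. At a network node $z$,

$$f_s(z)=\pm\binom{z-1}{s-1}\binom{z-s-1}{2r-s}$$

is an integer of modulus at most $\min\{4^K,K^{2r}\}$. The polynomial $(s-1)!\,(2r-s)!\,f_s$ has integer coefficients, and the factorials are prime to every label. Hence $p_e$ divides $f_s(z_e)-f_s(z'_e)$. It follows that

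$$y_s:=-\sum_{z>2r}y_zf_s(z)=-\sum_e\frac P{p_e}n_e(\chi)\big(f_s(z_e)-f_s(z'_e)\big)$$

is a multiple of $P$ in $[-\bar y,\bar y]$. With these slack values, $\sum_zy_zf(z)=0$ for every $f_s$, and thus for every polynomial $f$ of degree below $2r$.

Second, suppose that a choice satisfies the equations for $j\in J_r$. At each network node, fix a coloring that produces its entry. Let $n_e$ and $n_e'$ be the resulting codes at the two ends of $e$. Reduce the equations modulo a label $p$. The slack nodes and the links with other labels disappear, leaving

$$\frac Pp\sum_{e:\,p_e=p}(n_e-n_e')z_e^j\equiv0\pmod p\qquad(j\in J_r).$$

By (N3), $n_e\equiv n'_e\pmod p$, so $n_e=n_e'$. By (N1), the local colorings combine into a proper coloring of $G$. ∎

The next lemma supplies the square-root compression behind the exact exponent.

**Lemma 4.5.** *Suppose that $|\kappa_j|\ge C^{-j}$ for all $j\ge1$. Then 3-colorability of $G$ reduces, in time $2^{O(\sqrt N)}$, to a moment selection instance of length $\ell=\Theta(\sqrt N)$.*

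*Proof.* Let $k:=\lceil C_2\sqrt N\rceil$ for a large constant $C_2$, and let $r:=9k$. Let $\mathcal P$ be the set of primes in $(18k,19k]$. The prime number theorem gives $|\mathcal P|\sim k/\ln k$.

For every integer $z\in(18k,27k]$ and every $p\in\mathcal P$, create the link $(z,z+p)$ with label $p$. The nodes are the ends of these links, so $K\le46k$. For each label, the $r$ values of $z$ are distinct modulo $p$. The Vandermonde determinant therefore gives (N3). It remains to define the sets $U_z$ and $U_e$.

First, we find many nodes that are joined by many short walks, using Bogolyubov's argument (see [15, Chapter 4]). Let $\tilde p_1,\tilde p_2,\dots$ be independent and uniform on $\mathcal P$. Put $\nu(t):=\mathbb E\exp(2\pi\mathrm it\tilde p_1/(5k))$ for integers $0\le t<5k$.

Schnirelmann's bound [12, Chapter 7] states that $\sum_{s\le X}R(s)^2=O(X^3/\ln^4X)$, where $R(s)$ counts the representations of $s$ as a sum of two primes. Consequently, for an absolute constant $C_0\geq1$,

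$$\sum_t|\nu(t)|^4=5k\,\mathrm{Prob}(\tilde p_1+\tilde p_2=\tilde p_3+\tilde p_4)\le C_0.$$

By Fourier inversion, a signed sum of at least four of the $\tilde p_i$ takes any given value with probability at most $C_0/(5k)$.

Let $\Gamma:=\{t:|\nu(t)|^4\ge1/(2C_0)\}$. Then $0\in\Gamma$, $|\Gamma|\le2C_0^2$, and $\sum_{t\notin\Gamma}|\nu(t)|^8\le1/2$. Classify the integers $z\in(22k,23k]$ by the quarter of $[0,1)$ that contains the fractional part of $tz/(5k)$, for each $t\in\Gamma$. Some class $H$ has at least $4^{-|\Gamma|}k$ elements. For $z,z'\in H$,

$$\mathrm{Prob}(\tilde p_1-\tilde p_2+\dots+\tilde p_7-\tilde p_8=z'-z)=\frac1{5k}\sum_t|\nu(t)|^8\cos\frac{2\pi t(z'-z)}{5k}\ge\frac1{10k}.\tag{4.2}$$

The equality holds because the two integers being compared differ by less than $5k$. The inequality holds because $t=0$ contributes one and the other terms with $t\in\Gamma$ are nonnegative. We can find a largest subset $H$ of $(22k,23k]$ satisfying (4.2) by exhaustive search in time $2^{O(k)}$.

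Second, we route the edges. Distribute the vertices of $G$ evenly over $H$, and call the node of a vertex its *home*. Orient the edges arbitrarily. For each edge $uv$, independently take a walk from the home of $u$ with steps $+\tilde p_1,-\tilde p_2,\dots,-\tilde p_8$, conditioned to end at the home of $v$. After an even number of steps, the walk lies in $(18k,27k]$. So every step follows a link. Each home starts at most $\vartheta k$ walks and ends at most $\vartheta k$ walks, where $\vartheta=O(C_2^{-2})$.

Fix a link and a step number $l\le4$. The parity of $l$ determines the end at which the link must be entered. Let $\pi_z$ be the probability that an unconditioned walk from $z$ reaches that end after $l-1$ steps. Translation invariance gives $\sum_z\pi_z\le1$. At least four steps remain after step $l$. By (4.2), a conditioned walk from $z$ uses the link at step $l$ with probability at most

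$$10k\cdot\pi_z\cdot\frac1{|\mathcal P|}\cdot\frac{C_0}{5k}.$$

The sum over all walks is at most $2C_0\vartheta k/|\mathcal P|$. For $l\ge5$, the same bound follows by reversing the walks.

Let $\tilde X_e$ count the walks that use link $e$. For large $C_2$, we obtain $\mathbb E\tilde X_e\le(\ln k)/80$. Independence gives $\mathbb E\,81^{\tilde X_e}\le\exp(80\,\mathbb E\tilde X_e)\le k$, and therefore

$$\mathbb E\sum_e81^{\tilde X_e}\le9k^3\le k^4.$$

Each walk has at most $k^8$ possibilities. The method of conditional expectations [13] thus finds, in polynomial time, walks with $3^{X_e}\le k$ for all $e$.

Let $U_e$ contain $u$ whenever the walk of an oriented edge $uv$ uses $e$. Let $U_z$ contain the vertices whose home is $z$ and those carried by links at $z$. Then (N1) and (N2) hold. Each node meets at most $|\mathcal P|$ links, so $|U_z|=O(k)$. Also $P\le(19k)^{|\mathcal P|}=2^{O(k)}$, so $\bar y=2^{O(k)}$. All lists can be written down in time $2^{O(k)}$.

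Finally, we apply Lemma 4.4. A 3-colorable graph gives a yes-instance. Otherwise every choice has a least $j<r$ with $\sum_zy_zz^j\ne0$. Since the lower moments vanish, this sum equals $j!\sum_zy_z\binom zj$, a nonzero multiple of $j!$. Hence $|M_j(y)|\ge C^{-r}j!/K^j\ge C^{-r}e^{-K}$. A suitable constant multiple of $k$ serves as $\ell$. ∎

### 4.2. From moment equations to a single functional.

For a sum $\tilde S$ of scaled proxies, let $\Phi(\tilde S)$ denote either its density at zero or $\mathbb E|\tilde S|^3$. Up to a variance term, both are integrals of $\phi_S$ against a positive weight. Convexity of the exponential function then penalizes every violated moment equation.

**Lemma 4.6.** *Fix either meaning of $\Phi$. From a moment selection instance, one can compute in time $2^{O(\ell)}$ an integer $m\ge4$, a dyadic number $\Delta>0$, and, for every node $z$ and entry $y\in Y_z$, a dyadic scale $w_{z,y}\in(0,2]$ and an integer $\lambda_{z,y}$. All these numbers have $O(\ell)$ bits. For a choice $y$, define*

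$$\tilde S_y:=\sum_{i=1}^m\tilde\zeta_i+\sum_zw_{z,y_z}\tilde\zeta'_z,\qquad\Lambda(y):=\sum_z\lambda_{z,y_z},$$

*using independent copies of the proxy. Then*

(i) *in a yes-instance, some choice has $\Phi(\tilde S_y)\le\Delta\Lambda(y)$;*

(ii) *in a no-instance, every choice has $\Phi(\tilde S_y)\ge\Delta(\Lambda(y)+1)$.*

*The implied constants do not depend on $r$.*

*Proof.* Let $A$ be a large integer depending only on the proxy. The constants $C$ in this proof do not depend on $A$. Put

$$\rho:=2^{-\lceil A\ell/r\rceil},\qquad m:=r\rho^{-2},\qquad\eta:=\rho^{4r},\qquad\Delta:=\rho^{14r}.$$

Since $r\le\ell$, we have $2^{-(A+1)\ell}\le\rho^r\le2^{-A\ell}$ and $m\ge4^A\ell$. Choose positive dyadic scales with

$$|w_{z,y}^2-z/K-\eta y|\le\eta^2.$$

For large $A$, their squares lie in $(0,2]$.

First, we expand the characteristic function $\phi_y$ of $\tilde S_y$. On $[0,1]$, it equals $\phi_*e^{-h_y}$, where

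$$\phi_*(\xi):=\exp\Big(-m\psi(\xi^2)-\sum_z\psi(z\xi^2/K)\Big),\qquad h_y(\xi):=\sum_z\big[\psi(w_{z,y_z}^2\xi^2)-\psi(z\xi^2/K)\big].$$

The bound on $\psi'$ gives $|h_y(\xi)|\le\xi^2$. By Taylor's theorem, $h_y(\xi)$ differs from

$$\eta\xi^2\sum_zy_z\psi'(z\xi^2/K)=\eta\sum_{j\ge0}M_j(y)\xi^{2j+2}$$

by at most $(4^\ell/2+2\ell)\eta^2\xi^2$. Moreover, $|M_j(y)|\le2^\ell4^{-j}$. With $Q_y(\xi):=\sum_{j<2r}M_j(y)\xi^{2j+2}$, it follows that

$$|h_y(\xi)-\eta Q_y(\xi)|\le4^\ell\eta\,\xi^2(\xi^{4r}+\eta)\qquad(0\le\xi\le1).\tag{4.3}$$

Second, we split the functional. We have

$$\Phi(\tilde S_y)=\sigma\int_0^\infty\big(\phi_y(\xi)-g_y(\xi)\big)\xi^{-q}\,d\xi.$$

For the density at zero, $\sigma=1/\pi$, $q=0$, and $g_y=0$. For the third absolute moment, $\sigma=12/\pi$, $q=4$, and $g_y(\xi)=1-\mathrm{Var}(\tilde S_y)\xi^2/2$. The latter case follows from $\int_0^\infty(\cos t-1+t^2/2)t^{-4}dt=\pi/12$. Thus

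$$\Phi(\tilde S_y)=\Theta(y)+\sigma B(y)+\sigma\int_1^\infty\phi_y\,\xi^{-q}d\xi,\tag{4.4}$$

where

$$B(y):=\int_0^1\phi_*\,(e^{-h_y}-1+h_y)\,\xi^{-q}d\xi,$$

$$\Theta(y):=\sigma\int_0^1\big(\phi_*(1-h_y)-g_y\big)\xi^{-q}d\xi-\sigma\int_1^\infty g_y\,\xi^{-q}d\xi.$$

By Lemma 2.3(ii), the last integral in (4.4) has modulus at most $(1+\gamma)^{1-m/2}/\gamma$. This is at most $\Delta$ for large $A$, because $m\ge4^A\ell$ and $\Delta\ge2^{-14(A+1)\ell}$.

Third, we estimate $B(y)$, using $h^2/3\le e^{-h}-1+h\le h^2$ for $|h|\le1$.

In a yes-instance, some choice has $Q_y=0$. Note that

$$\phi_*(\xi)\,\xi^{8r}\le\max_{s\ge0}s^{4r}e^{-\kappa_1ms/2}=\Big(\frac8{e\kappa_1}\Big)^{4r}\rho^{8r}.$$

Together with (4.3), this gives $B(y)\le C^\ell\rho^{16r}\le\Delta$ for large $A$.

In a no-instance, for every choice the polynomial $t\mapsto Q_y(\rho t)$ has degree at most $4r$ and a coefficient of modulus at least $2^{-\ell}\rho^{2r}$. Every coefficient of a polynomial of degree at most $d$ is bounded by $16^d$ times its $L^2[0,1]$ norm. To see this, expand in orthonormal shifted Legendre polynomials and apply the Cauchy–Schwarz inequality. The one of degree $j$ has coefficients of modulus $\sqrt{2j+1}\binom ji\binom{j+i}i\le\sqrt{2j+1}\,8^j$.

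Hence $Q_y(\rho\,\cdot)$ has norm at least $2^{-17\ell}\rho^{2r}$. By (4.3), $|h_y/\eta-Q_y|\le2\cdot4^\ell\rho^{4r}$ on $[0,\rho]$. This is at most half of that lower bound when $A\ge11$. On the same interval, $\phi_*\ge e^{-2(m+\ell)\rho^2}\ge e^{-4\ell}$. For large $A$, we conclude that

$$B(y)\ge\tfrac13e^{-4\ell}\rho\,\eta^2\big(2^{-17\ell-1}\rho^{2r}\big)^2\ge C^{-\ell}\rho^{13r}\ge100\,\ell\Delta.$$

Since $1/4\le\sigma\le4$, equation (4.4) now gives $\Phi(\tilde S_y)\le\Theta(y)+8\Delta$ for some choice in a yes-instance. It gives $\Phi(\tilde S_y)\ge\Theta(y)+24\ell\Delta$ for every choice in a no-instance.

Finally, we round $\Theta$. The functions $h_y$ and $g_y$ are sums of terms that each depend on at most one coordinate of $y$. Hence $\Theta(y)=\sum_z\theta_{z,y_z}$, and the terms can be obtained by evaluating $\Theta$ at one choice and at the choices differing from it in one node.

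The second integral in $\Theta$ is elementary. The integrand of the first is bounded by $2^{O(\ell)}$; for $q=4$, use $|\phi_y-g_y|\le\xi^4\,\mathbb E\tilde S_y^4/24$ and $|h_y|\le\xi^2$. Outside an initial interval of length $2^{-O(\ell)}$, its Lipschitz constant is $2^{O(\ell)}$. Riemann sums therefore compute, in time $2^{O(\ell)}$, integers

$$\lambda_{z,y}\in[\theta_{z,y}/\Delta+8,\ \theta_{z,y}/\Delta+10].$$

There are between one and $\ell$ nodes, so (i) and (ii) follow. ∎

### 4.3. From the functional to the chance constraint.

A standard digit construction forces one item per node and fixes the value of $\Lambda(y)$.

**Lemma 4.7.** *Take the output of Lemma 4.6, an integer $0\le\Lambda\le\sum_{z,y}|\lambda_{z,y}|$, a rational $\beta$, and at most three additional scales, all with $O(\ell)$ bits. Let $\tilde R$ be a sum of further independent proxies at the additional scales. In time $2^{O(\ell)}$, one can construct items with integer profits and $a_i\ge w_i$, a capacity, and an integer $c_0$, all numbers having $O(\ell)$ bits, such that*

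(i) *the selections of profit $c_0$ correspond to the choices $y$ with $\Lambda(y)=\Lambda$, and they have $V=\mathrm{Prob}(\tilde R+\tilde S_y>\beta)$;*

(ii) *every selection of larger profit has $V\ge0.9$.*

*Proof.* Create $m$ items of scale one and one item for each additional scale. Call these $n_0$ items *fixed*. Create one more item of scale $w_{z,y}$ for each list entry. Let $n$ be the total number of items. Let $g\le\ell$ be the number of nodes, and number them by $i(z)\in\{0,\dots,g-1\}$.

Put $D:=1+2(n2^\ell+\sum_{z,y}|\lambda_{z,y}|)$. A fixed item has profit $D^3$, and item $(z,y)$ has profit $D^2+2^{i(z)}D+\lambda_{z,y}$. Let

$$c_0:=n_0D^3+gD^2+(2^g-1)D+\Lambda.$$

By the size of $D$, a selection of profit $c_0$ matches all four coefficients. It thus contains all fixed items and exactly $g$ others, whose powers $2^{i(z)}$ sum to $2^g-1$. These powers are distinct. Otherwise, merging two equal powers would write $2^g-1$ as a sum of fewer than $g$ powers of two. So exactly one item is selected per node, and $\Lambda(y)=\Lambda$. The converse is immediate.

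Set $W:=\lceil|\beta|+10\sum_iw_i\rceil$, $a_i:=Wc_i$, and $b:=Wc_0+\beta$. This gives (i). A selection of larger profit has mean at least $b+10\sum_iw_i$ and variance at most $2(\sum_iw_i)^2$. Chebyshev's inequality gives (ii). ∎

*Proof of Theorem* 4.1. By Lemma 2.3(iv), Lemma 4.5 applies. Follow it by Lemma 4.6 with $\Phi(\tilde S)=\mathbb E|\tilde S|^3$. We have $|\tilde S_y|\le m+2\ell$. Let $\omega$ be the least integer with $m+2\ell\le\omega\min\{1,1/\alpha-2\}$. For each $\Lambda$ in the range of Lemma 4.7, put

$$\alpha':=\frac{12\omega^3\alpha}{12\omega^3+\Delta\Lambda},\qquad\beta:=\frac\omega{2\alpha'}-\omega.$$

Apply that lemma with the additional scales $\omega/2$, $\omega/2$, and $\omega/(2\alpha')$.

The variable $\beta+2\omega-\tilde R$ is a sum of independent uniform variables on $[0,\omega]$, $[0,\omega]$, and $[0,\omega/\alpha']$. If $|s|\le m+2\ell$, then $\omega\le2\omega+s\le\omega/\alpha'$. Inclusion-exclusion, as in [17, Remark 3.5], gives

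$$\mathrm{Prob}(\tilde R+s>\beta)=\frac{\alpha'}{6\omega^3}\Big[(2\omega+s)^3-2(\omega+s)^3+s_+^3\Big]=\alpha'\Big[1+\frac s\omega+\frac{(-s)_+^3}{6\omega^3}\Big].$$

Averaging over the symmetric variable $\tilde S_y$, we find that a selection of profit $c_0$ has

$$V=\alpha\,\frac{12\omega^3+\mathbb E|\tilde S_y|^3}{12\omega^3+\Delta\Lambda}.\tag{4.5}$$

Choose $\epsilon=2^{-\Theta(\ell)}$ smaller than $0.1$, $1/c_0$, and $\alpha\Delta/(12\omega^3+\Delta\Lambda)$. Compute an $\epsilon$-solution for every $\Lambda$.

In a yes-instance, Lemma 4.6(i) and (4.5) give $Z^*\ge c_0$ for some $\Lambda$. Profits are integers, so that run returns profit at least $c_0$. In a no-instance, Lemmas 4.6(ii) and 4.7 show that every selection of profit at least $c_0$ has $V>\alpha+\epsilon$. So no run returns such a selection.

We have decided 3-colorability with $2^{O(\ell)}$ runs, each with $L/\epsilon=2^{O(\ell)}$. The assumed algorithm would take total time $2^{o(\ell^2)}=2^{o(N)}$, contradicting ETH. ∎

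*Remark* 4.8. After clearing denominators, all profits, locations, scales, and capacities in this proof are integers of magnitude $2^{O(\sqrt N)}$. An exact algorithm polynomial in $n$ and these magnitudes would decide 3-colorability in time $2^{O(\sqrt N)}$. Under ETH, therefore, no pseudopolynomial dynamic program solves the MATPD model exactly.

## 5. Extension to other proxies.

A proxy is relevant to Lemma 4.6 through its nonzero coefficients $\kappa_j$. We now show that infinitely many of them suffice to exclude a fully polynomial scheme, however small or sparse they are.

**Theorem 5.1.** *Assume ETH, and let $\alpha\in(0,1)$ be part of the input. A regular proxy admits a fully polynomial scheme if and only if it is normal. For a nonnormal regular proxy, no such scheme exists even on instances with $\alpha\in(0.5,0.51)$.*

*Proof.* Theorem 3.1 covers normal proxies; compare [14]. Suppose that a nonnormal regular proxy has a fully polynomial scheme.

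Given a moment selection instance, apply Lemma 4.6 with $\Phi$ equal to the density at zero. For $t>0$, formula (2.2), Lemma 2.3(ii), and $m\ge4$ give

$$\Big|\mathrm{Prob}(\tilde S_y>-t)-\frac12-t\,\Phi(\tilde S_y)\Big|\le\frac{t^3}{6\pi}\int_0^\infty\frac{\xi^2\,d\xi}{(1+\gamma\xi^2)^2}=:C_3t^3.$$

For each $\Lambda$ in the range of Lemma 4.7, choose a dyadic $t=2^{-O(\ell)}$ with $C_3t^2\le\Delta/4$ and $t\Delta(\Lambda+1)<0.01$. Apply that lemma with $\beta=-t$ and no additional scales, and set

$$\alpha:=\tfrac12+t\Delta\big(\Lambda+\tfrac14\big).$$

In a yes-instance, some $\Lambda$ admits a selection of profit $c_0$ with $V\le\alpha$. In a no-instance, every selection of profit at least $c_0$ has $V\ge\alpha+t\Delta/2$. As in the proof of Theorem 4.1, an accuracy $\epsilon=2^{-O(\ell)}$ distinguishes the two cases.

Hence moment selection can be decided in time $2^{O(\ell)}$, with a constant independent of the order. By Lemma 5.2 below, 3-colorability can then be decided in time $2^{O(N/d)}$ for every fixed $d$, with a constant independent of $d$. Taking $d$ large contradicts ETH. ∎

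**Lemma 5.2.** *Fix a nonnormal regular proxy and an integer $d\ge1$. For all sufficiently large $N$, 3-colorability of $G$ reduces in time $2^{O(N/d)}$ to a moment selection instance of length $O(N/d)$. The implied constants do not depend on $d$.*

*Proof.* By Lemma 2.3(iii), there is a constant $r$ with $|J_r|=d$. Put $g:=rd$ and $s:=\lceil N/g^2\rceil$.

First, we define the links. Divide the vertices into $g$ blocks of size at most $gs$. Each block receives a node, which holds the block and its neighbors. For each ordered pair of distinct blocks, take the vertices of the first that have a neighbor in the second. Split them into as few pieces of size at most $s$ as possible. Each piece is carried by its own link between the two nodes. This gives (N1). Since $G$ has maximum degree four, each node holds at most $5gs$ vertices and meets at most $10g$ links.

Second, we assign labels. Greedy edge coloring partitions the at most $5g^2$ links into at most $20g$ matchings. Split these into at most $5g^2/d+20g$ matchings of size at most $d$. Give each resulting matching its own prime in $[3^s,2\cdot3^s]$, which is possible for large $N$. Number its links by distinct elements of $\{1,\dots,d\}$.

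Third, we assign integers to the nodes. The links at any node have distinct labels. By the Chinese remainder theorem, we can make the node congruent, modulo each of these labels, to the number of the corresponding link. The nodes can be chosen distinct, larger than $2r$, and at most $(2r+g)(2\cdot3^s)^{10g}$. Then (N2) holds for large $N$.

The matrix $(i^j)_{1\le i\le d,\ j\in J_r}$ is nonsingular, because a nonzero polynomial with at most $d$ terms has fewer than $d$ positive roots. Its determinant does not depend on $N$. For large $N$, no label divides it, which proves (N3).

Finally, since $rg=g^2/d$,

$$\log P+2r\log K+\max_z|U_z|=O(sg^2/d)=O(N/d).$$

So the lists of section 4.1 have entries of $O(N/d)$ bits and can be built in time $2^{O(N/d)}$. By Lemma 4.4, a 3-colorable graph gives a yes-instance. Otherwise every choice has some $j\in J_r$ with $|M_j(y)|\ge|\kappa_{j+1}|K^{-r}$. The finitely many $\kappa_{j+1}$ involved are nonzero constants, so this is at least $2^{-O(N/d)}$ for large $N$. ∎

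*Remark* 5.3. The triangular, logistic, and Laplace proxies satisfy $|\kappa_j|\ge C^{-j}$, by the product formulas for their characteristic functions. For them, Lemma 4.5 can replace Lemma 5.2. Under ETH, and with $\alpha$ as part of the input, the exponent in Theorem 3.1 is thus optimal up to a constant factor for these proxies too.

## 6. Conclusions.

Under ETH, at each fixed rational risk tolerance below $1/2$, the cost of solving the MATPD model to accuracy $\epsilon$ is $(1/\epsilon)^{\Theta(\log(1/\epsilon))}$, up to a polynomial in the input length. The constant proxy gives an explicit formula for the violation probability, yet every other regular proxy admits the same running-time bound. When the risk tolerance is part of the input, only the normal proxy brings the cost down to a polynomial. These statements concern worst-case running times and do not address typical instances.

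Two questions remain. First, we prove hardness at a fixed small risk tolerance only for the constant proxy, because identity (4.5) uses a breakpoint in the distribution of three uniform variables. We do not know whether a smooth shape, such as the logistic, admits a fully polynomial scheme at $\alpha=0.05$. Second, Lemma 4.6 relies on symmetry, so the classification of asymmetric proxies is open.
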